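# SENDER-RECEIVER ALIGNMENT IN DIRECTED NETWORKS OF INFINITE RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How accurately can a directed network reveal what a node's two roles have in common, if we do not assume that it has low rank? We study the effective shared dimension $\Psi$ of a general latent position model, with an unknown kernel and arbitrary dependence between reciprocal edges. For complete kernels, whose profiles span all functions of the latent positions, $\Psi-1$ is the $\chi^2$-mutual information between the two roles. Assuming that the degree scale $n\rho_n$ is known and at least $\log n$, we give a polynomial-time estimator that is consistent for every kernel. Under a source condition of order $\alpha$, which limits the alignment carried by weak singular directions, the minimax error has exact order
$$n^{-1/2}+n^{-\alpha/(\alpha+\nu)}+(n\rho_n)^{-\alpha},$$
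where $\nu=3/2$ over all kernels and $\nu=1$ over complete ones. For $\alpha>\nu$, the estimator is asymptotically normal at rate $n^{1/2}$ whenever $n\rho_n$ is at least a constant multiple of $n^{1/(2\alpha)}$. Otherwise every estimator misses that rate at some fixed model in the class.

## 1 INTRODUCTION

The journals that a journal cites need not resemble the journals that cite it. To measure how far two such roles overlap, Anonymous (2027) introduce the *effective shared dimension*: the sum of squared cosines of the principal angles between the sending and receiving subspaces of a latent position model (Hoff et al., 2002). For independent edges and a kernel of known finite rank $d$, they prove that a spectral estimate is asymptotically normal when the average degree grows faster than $n^{1/2}$. They conjecture that $k$ bias corrections would lower this requirement to $n^{1/(2k+2)}$.

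Many kernels, including the usual distance-based ones, have infinite rank. One can truncate them, but the answer then depends on where one stops. If the total alignment is finite, the fraction of the $d$ retained directions that is shared tends to zero as $d$ grows. We therefore estimate the untruncated quantity $\Psi$. For a complete kernel it depends only on the joint law of the two positions, and it equals one exactly when they are independent (Section 2). It then says whether sending behaviour carries any information about receiving behaviour.

We construct an estimator that uses no rank or eigengap and allows any amount of reciprocity (Section 3). With a known degree scale $n\rho_n\ge\log n$, it is consistent for every model. Over models whose truncation error decays with exponent $\alpha$, it attains the minimax rate with no logarithmic loss. For $\alpha>3/2$, or $\alpha>1$ for complete kernels, we prove that $n^{1/(2\alpha)}$ is the exact degree threshold for root-$n$ inference (Section 4). In particular, for $k\ge1$ the scale $n^{1/(2k+2)}$ is a barrier for *all* estimators over models of regularity $k+1$.

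Work on infinite-rank network models has largely concerned the edge probability matrix (Gao et al., 2015; Xu, 2018; Chen & Lei, 2024), or leading eigenvectors under eigengap conditions (Tang & Cape, 2025). Wang et al. (2026) infer a scalar sender-receiver covariance in a probit model with reciprocity, and Wen & Szabó (2026) study independence tests for latent position graphs. We know of no earlier rate for alignment without a bound on the rank. The link between canonical correlations and $\chi^2$-information is classical (Rényi, 1959), and Fukumizu et al. (2008) use it for directly observed variables. The change of rate at $\alpha=\nu$ resembles the elbow for quadratic functionals (Bickel & Ritov, 1988).

Our estimator combines subspace iteration (Halko et al., 2011; Hardt & Price, 2014), projection on weights that need not be consistent (Fan & Liao, 2022; Choi et al., 2024), diagonal deletion (Florescu & Perkins, 2016) and cross-fitting (Chernozhukov et al., 2018). The main new step shows that each iteration on fresh nodes gains a full order of bias, even with no eigengap and with noise proportional to the weakest retained signal. The lower bounds use second-moment arguments in the manner of Ingster & Suslina (2003) and Mossel et al. (2015), and a standard device for lower bounds at a fixed model (Györfi et al., 2002).

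## 2 EFFECTIVE SHARED DIMENSION IN INFINITE RANK

Let $\xi_i=(x_i,y_i)$, $1\le i\le n$, be i.i.d. with law $F$ on a product $\mathcal X\times\mathcal Y$ of standard Borel spaces, with marginals $F_x,F_y$. Let $f:\mathcal X\times\mathcal Y\to[0,1]$ be measurable, and write $f(\xi_i,\xi_j)=f(x_i,y_j)$. Given the positions, the dyads $(A_{ij},A_{ji})$, $i<j$, are independent, and
$$A_{ij}\sim\mathrm{Bernoulli}\big(\rho f(\xi_i,\xi_j)\big),\qquad i\ne j.$$
The joint law within a dyad may depend in any way on $\xi_i$, $\xi_j$ and $n$. We call $(f,F)$ a *model*. Our upper bounds hold for every within-dyad law, and our lower bounds use independent edges. Throughout we assume:

**A1.** The sparsity factor $\rho=\rho_n\in(0,1]$ is known, and $n\rho\ge\log n$.

Let $W$ be the operator $Wh=\int f(\cdot,\xi)h(\xi)\,dF(\xi)$ on $L^2(F)$. It has a singular value decomposition $W=\sum_k\sigma_k\,u_k\otimes v_k$ with $\sigma_k>0$ and $\sum_k\sigma_k^2\le1$. The $u_k$ are functions of $x$, and the $v_k$ are functions of $y$. Their closed spans are the profile subspaces $\mathcal S_{\rm in}$ and $\mathcal S_{\rm out}$, with orthogonal projections $P$ and $Q$.

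**Definition 1** (Effective shared dimension)**.**
$$\Psi:=\|PQ\|_{\rm F}^2=\sum_{k,l}\langle u_k,v_l\rangle^2\in[0,\infty],$$
where $\|\cdot\|_{\rm F}$ is the Hilbert–Schmidt norm.

In finite rank this is the quantity of Anonymous (2027). In general it is the increasing limit of its values for the rank-$d$ truncations of $f$.

Call a model *complete* if $\mathcal S_{\rm in}$ contains every square-integrable function of $x$, and $\mathcal S_{\rm out}$ every square-integrable function of $y$. A co-blockmodel with an invertible block matrix is one example.

**Proposition 1.** *For a complete model, $\Psi=1+\chi^2(F\,\|\,F_x\otimes F_y)$. In particular, $\Psi=1$ if and only if $x$ and $y$ are independent.*

A rate of convergence requires some control of the alignment carried by weak directions. Put $\omega_k=\|Qu_k\|^2+\|Pv_k\|^2$, so that $\sum_k\omega_k=2\Psi$.

**Definition 2** (Regularity)**.** For $\alpha,R>0$, let $\mathcal M_{3/2}(\alpha,R)$ be the set of all models satisfying the source condition
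$$\sum_k\omega_k\,\sigma_k^{-2\alpha}\le R,$$
and let $\mathcal M_1(\alpha,R)$ be the set of complete models among them.

The condition implies that discarding the directions with $\sigma_k^2<\lambda$ loses at most $R\lambda^\alpha$ of $\Psi$. Conversely, if $\Psi<\infty$ and the loss is $O(\lambda^{\alpha'})$, the condition holds for every $\alpha<\alpha'$ and some $R$. A finite-rank model has every regularity $\alpha$.

**Example: A distance model.** Let $x$ and $y$ be uniform on a torus, and let $f(x,y)=\phi(x-y)$ with Fourier coefficients $|\hat\phi(j)|\asymp(1+|j|)^{-b}$. This model is complete. It has regularity $\alpha$ exactly when the joint density of $(x,y)$ lies in the Sobolev space of order $\alpha b$.

## 3 ESTIMATING THE EFFECTIVE SHARED DIMENSION

The estimator has two parameters: an integer $q\ge1$ and a threshold $\lambda$. We call $\lambda$ *admissible* if
$$K\max\Big\{\frac1{n\rho},\frac{\log n}{n}\Big\}\le\lambda\le1,$$
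where $K$ is a sufficiently large constant depending only on $q$. Take $B=2q+6$ disjoint blocks of $N=\lfloor n/B\rfloor$ nodes, labelled $J_0,\dots,J_q$, $J'_0,\dots,J'_q$ and $I_1,\dots,I_4$. Put $c=N\rho$.

**Learning weights.** Let $A^{(t)}$ be $A$ if $q-t$ is even, and $A^\top$ otherwise. For $0\le t<q$, define the submatrix
$$M_t=c^{-1}A^{(t)}[J_{t+1},J_t].$$
Let $\mathcal Z_1\subseteq\mathbb R^{J_1}$ be spanned by the left singular vectors of $M_0$ with singular value at least $\sqrt\lambda$. Set $\mathcal Z_{t+1}=M_t\mathcal Z_t$ for $1\le t<q$. Choose a basis matrix $Z$ of $\mathcal Z_q$ with $Z^\top Z=NI$, and write its rows as vectors $Z_j$. The same construction with $A^\top$ and the primed blocks gives vectors $Z'_j$.

**Embedding fresh nodes.** For $i\in I_1\cup\dots\cup I_4$, put
$$\hat s_i=\frac1c\sum_{j\in J_q}A_{ij}Z_j,\qquad \hat s'_i=\frac1c\sum_{j\in J'_q}A_{ji}Z'_j.$$
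Define
$$\hat S=\frac1N\sum_{i\in I_1}\Big(\hat s_i\hat s_i^\top-\frac1{c^2}\sum_{j\in J_q}A_{ij}Z_jZ_j^\top\Big),\qquad \hat C_k=\frac1N\sum_{i\in I_k}\hat s_i\hat s_i'^\top\quad(k=3,4).$$
Define $\hat S'$ in the same way as $\hat S$, using $I_2$ and the in-edges from $J'_q$.

**Comparing the embeddings.** Set
$$\boxed{\hat\Psi_0=\operatorname{tr}\big(\hat S^{-1}\hat C_3\,\hat S'^{-1}\hat C_4^\top\big)}$$
with $\hat\Psi_0=0$ if $\hat S$ or $\hat S'$ is empty or singular. The estimator $\hat\Psi$ is the average of $\hat\Psi_0$ over the $B$ cyclic shifts of the block labels.

The conditional mean of $\hat s_i$ is a linear combination of true profiles. Noise in the weights can therefore change which subspace of $\mathcal S_{\rm in}$ we examine, but it cannot take us outside $\mathcal S_{\rm in}$. Also, $\hat\Psi_0$ reads each dyad in at most one direction, so reciprocity does not affect its law.

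## 4 HOW SPARSE CAN THE NETWORK BE?

Our first result needs no regularity. All proofs are in Appendix A.

**Theorem 2.** *Assume **A1**. Fix $q$, and let $\lambda=\lambda_n$ be admissible with $\lambda\to0$ and $n\lambda^{3/2}\to\infty$. Then:*

(i) *For every fixed model, $\hat\Psi\to\Psi$ in probability in $[0,\infty]$.*

(ii) *For every $\varepsilon>0$, $\mathbb P\big(\hat\Psi>\Psi+\varepsilon(1+\Psi)\big)\to0$ uniformly over all models.*

Thus alignment can be certified from below without structural assumptions. The next result gives the best possible two-sided accuracy.

**Theorem 3.** *Assume **A1**. Fix $\nu\in\{1,3/2\}$, $\alpha>0$ and $R\ge4^{\alpha+1}$. For all large $n$,*
$$\inf_{\tilde\Psi}\ \sup_{\mathcal M_\nu(\alpha,R)}\mathbb E\min\{|\tilde\Psi-\Psi|,1\}\ \asymp\ n^{-1/2}+n^{-\alpha/(\alpha+\nu)}+(n\rho)^{-\alpha},$$
*where the infimum is over all estimators and the constants depend only on $\alpha$ and $R$. The rate is attained by $\hat\Psi$ with any fixed $q\ge\alpha$ and*
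$$\lambda=\max\big\{K/(n\rho),\ n^{-1/(\alpha+\nu)}\big\}.\tag{1}$$

The three terms come from sampling the nodes, from comparing many directions at once, and from directions too weak to detect. The second term is larger without completeness, because the two roles may then depend strongly on one another while their profile subspaces are nearly orthogonal.

For the limit law, define
$$g=2r-a-b,\qquad r=\sum_l(Pv_l)\,v_l,\qquad a=\sum_l(Pv_l)^2,\qquad b=\sum_k(Qu_k)^2.$$
Under the conditions below these series converge in $L^2(F)$, and we put $\tau^2=\operatorname{Var}g(\xi)$.

**Theorem 4.** *Assume **A1**. Fix $\nu\in\{1,3/2\}$, $\alpha>\nu$ and $R\ge4^{\alpha+1}$.*

(i) *Suppose $\liminf n\rho_n/n^{1/(2\alpha)}>0$. Take a fixed $q>\alpha$ and $\lambda$ as in (1). Then for every fixed model in $\mathcal M_\nu(\alpha,R)$,*
$$n^{1/2}(\hat\Psi-\Psi)\to\mathcal N(0,\tau^2).$$

(ii) *Suppose $\liminf n\rho_n/n^{1/(2\alpha)}=0$. Then for every sequence of estimators $\tilde\Psi_n$ there is a fixed model in $\mathcal M_\nu(\alpha,R)$ under which $n^{1/2}(\tilde\Psi_n-\Psi)$ is not bounded in probability.*

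In finite rank, $g$ is the influence function of Anonymous (2027). Part (i) with $\alpha$ large therefore gives their limit law whenever $n\rho\ge n^{\varepsilon}$ for a fixed $\varepsilon>0$, with unknown rank and arbitrary reciprocity. Part (ii) shows that in infinite rank the polynomial threshold cannot be removed.

**Note:** Applying $\hat\Psi$ to a fixed number $m\ge2$ of disjoint, equally sized groups of nodes gives independent estimates. In case (i) with $\tau>0$, the usual Student interval with $m-1$ degrees of freedom is then asymptotically exact.

## 5 WHAT REMAINS OPEN?

We have not optimised $K$ or studied finite-sample performance. The choice (1) uses $\alpha$ and $\nu$, and we do not treat adaptation to them, or degrees below $\log n$. We also do not analyse the particular bias corrections of Anonymous (2027). Their degree-free index equals $\Psi$ for complete models, since dividing by the expected degrees leaves both subspaces unchanged. For incomplete models it is not covered here.

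## A PROOFS

### A.1 Notation and concentration

Throughout, $n$ is large and $\lambda$ is admissible. The symbol $\lesssim$ hides constants depending only on $q$. We write $|\cdot|$ for the Euclidean norm and $\Pi_{\mathcal U}$ for the projection onto $\mathcal U$. For a block $J$, the space $\mathbb R^J$ carries the norm $\|z\|^2=N^{-1}\sum_jz_j^2$. Put
$$L=16^{2q}/\lambda,\qquad\mu=10^{-4}/L,$$
and take $K$ large enough that $L\le c\le N$. We use two published facts.

**(F1)** (Lei & Rinaldo, 2015, Theorem 5.2.) Consider an undirected graph on $m$ nodes with independent edges of probability at most $\delta/m$, where $\delta\ge c_0\log m$. For every $\gamma>0$, its centred adjacency matrix has norm at most $C(\gamma,c_0)\sqrt\delta$ with probability at least $1-m^{-\gamma}$.

**(F2)** Let $\phi_1,\dots,\phi_N$ be i.i.d. in the unit ball of a separable Hilbert space. Let $\Sigma=\mathbb E\,\phi_1\otimes\phi_1$, with empirical version $\hat\Sigma$. There is an absolute $C_0$ such that, for $0<\mu\le1$,
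$$\tfrac12(\Sigma+\mu)\preceq\hat\Sigma+\mu\preceq\tfrac32(\Sigma+\mu)$$
except with probability $C_0\mu^{-1}e^{-N\mu/C_0}$. This is the operator Bernstein inequality (Minsker, 2017) applied to the vectors $(\Sigma+\mu)^{-1/2}\phi_i$, as in Rudi et al. (2015).

**Proposition 5.** *For distinct blocks $I,J$, put $M=c^{-1}A[I,J]$ and $\Phi z=N^{-1}\sum_{j\in J}f(\cdot,\xi_j)z_j$. Let $\mathcal E$ be the event that the following hold for all such pairs, both for $(A,f,W)$ and for their transposes:*

(i) *$\|\Phi z\|\le2\|Mz\|+3\sqrt\mu\|z\|$ and $\|Mz\|\le2\|\Phi z\|+3\sqrt\mu\|z\|$ for all $z\in\mathbb R^J$.*

(ii) *Every column sum of $A[I,J]$ is at most $4\mu c^2$.*

(iii) *$WW^*+\lambda\preceq2(\Phi\Phi^*+\lambda)$.*

*If $K$ is large enough, then $\mathbb P(\mathcal E)\ge1-1/n$.*

*Proof.* Let $\bar M_{ij}=f(\xi_i,\xi_j)/N$. Given the positions, the entries of $A[I,J]$ are independent. Applying (F1) to the corresponding bipartite graph gives $\|M-\bar M\|\lesssim c^{-1/2}$, and hence $\|M-\bar M\|\le\sqrt\mu$ for large $K$. Every column of $M$ then has Euclidean norm at most $\sqrt\mu+N^{-1/2}\le2\sqrt\mu$, which is (ii).

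Next condition on the positions in $J$, and apply (F2) to $\phi_i=(f(\xi_i,\xi_j))_{j\in J}$, $i\in I$. The quadratic forms of $\Sigma$ and $\hat\Sigma$ are $\|\Phi z\|^2$ and $\|\bar Mz\|^2$, so
$$\|\Phi z\|^2\le2\|\bar Mz\|^2+\mu\|z\|^2,\qquad\|\bar Mz\|^2\le\tfrac32\|\Phi z\|^2+\tfrac12\mu\|z\|^2.$$
This gives (i). For (iii), apply (F2) to $\phi_j=f(\cdot,\xi_j)$, for which $\Sigma=WW^*$ and $\hat\Sigma=\Phi\Phi^*$. Admissibility makes $N\mu$ at least a large multiple of $\log n$, so a union bound completes the proof. □

### A.2 Proof of Proposition 1

By completeness, the products $u_k(x)v_l(y)$ form an orthonormal basis of $L^2(F_x\otimes F_y)$. If $F$ has a density $\psi$ in this space, its coefficients are $\langle u_k,v_l\rangle$. Hence $\Psi=\|\psi\|^2=1+\chi^2$.

Conversely, if $\Psi<\infty$, define $\psi$ by these coefficients. By linearity and continuity,
$$\int h(x)h'(y)\,dF=\int h(x)h'(y)\,\psi\,dF_x\,dF_y$$
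for all square-integrable $h,h'$. So $\psi$ is a density of $F$. □

### A.3 The learned subspaces

Let $f_t$ be $f$ if $q-t$ is even, and its transpose otherwise. Let $W_t$ be the corresponding operator, so that $W_q=W$ and $W_{t+1}=W_t^*$. Define
$$\Phi_tz=\frac1N\sum_{j\in J_t}f_t(\cdot,\xi_j)z_j,\qquad\mathcal U_t=\Phi_t\mathcal Z_t,\qquad\|h\|_t^2=\langle h,(W_tW_t^*+\lambda)^{-1}h\rangle.$$
Note that $\sup|\Phi_tz|\le\|z\|$. Proposition 5(i) compares $M_t$ with $\Phi_t$, and $M_t^\top$ with $\Phi_{t+1}$.

Let $\mathcal F_t$ be generated by the positions and edges within $J_0\cup\dots\cup J_t$. Let $\mathcal E_t\in\mathcal F_t$ be the event that the inequalities of Proposition 5 hold for these blocks.

**Proposition 6.** *For $1\le t\le q$, on $\mathcal E_t$ and for all $h\in L^2(F)$:*

(i) *$\|\Phi_tz\|\ge16^{-t}\sqrt\lambda\,\|z\|$ for all $z\in\mathcal Z_t$.*

(ii) *$\operatorname{dist}(h,\mathcal U_t)\lesssim\sqrt\lambda\,\|h\|_t$.*

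(iii) *$\Pi_{\mathcal U_t}h=\Phi_tz$ for a unique $z\in\mathcal Z_t$, and $\|z\|\lesssim\|h\|_t$.*

*Proof.* We prove (i) by induction, together with
$$\|\Phi_tz\|\lesssim\sqrt\lambda\,\|z\|\quad\text{for }z\perp\mathcal Z_t.\tag{2}$$
Since $3\sqrt\mu=0.03\cdot16^{-q}\sqrt\lambda$, each use of Proposition 5(i) below loses at most a factor of four in a lower bound.

By construction, $\|M_0^\top z\|$ is at least $\sqrt\lambda\|z\|$ on $\mathcal Z_1$ and at most $\sqrt\lambda\|z\|$ on its orthogonal complement. This gives both claims for $t=1$.

Suppose they hold for $t$, and let $\beta_t=16^{-t}\sqrt\lambda/4$. For $z\in\mathcal Z_t$ and $\tilde z=M_tz$ we have $\|\tilde z\|\ge\beta_t\|z\|$. Therefore
$$\|\tilde z\|^2=\langle M_t^\top\tilde z,z\rangle\le\|M_t^\top\tilde z\|\,\|\tilde z\|/\beta_t.$$
So $\|M_t^\top\tilde z\|\ge\beta_t\|\tilde z\|$ on $\mathcal Z_{t+1}$, which gives (i) for $t+1$.

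If instead $\tilde z\perp\mathcal Z_{t+1}$, then $z=M_t^\top\tilde z$ is orthogonal to $\mathcal Z_t$. By (2) and Proposition 5(i),
$$\|z\|^2=\langle M_tz,\tilde z\rangle\lesssim\sqrt\lambda\,\|z\|\,\|\tilde z\|.$$
So $\|M_t^\top\tilde z\|\lesssim\sqrt\lambda\|\tilde z\|$, which gives (2) for $t+1$.

Now put $k=(\Phi_t\Phi_t^*+\lambda)^{-1}h$, $z=\Phi_t^*k$ and $e=\lambda k$. Then $h=\Phi_tz+e$, and by Proposition 5(iii),
$$\|z\|^2+\|e\|^2/\lambda=\langle h,k\rangle\le2\|h\|_t^2.$$
Let $z_0$ be the projection of $z$ onto $\mathcal Z_t$. By (2), $h=\Phi_tz_0+e_0$ with $\|e_0\|\lesssim\sqrt\lambda\|h\|_t$, which proves (ii). Finally, by (i), $\Pi_{\mathcal U_t}e_0=\Phi_tz_1$ with $z_1\in\mathcal Z_t$ and $\|z_1\|\lesssim\|e_0\|/\sqrt\lambda$. This proves (iii). □

Write $\mathcal U=\mathcal U_q$, and let $\mathcal V$ be its counterpart for the primed blocks. Since
$$\int\|(I-P)f(\cdot,\xi)\|^2\,dF(\xi)=\|(I-P)W\|_{\rm F}^2=0,$$
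we have $\mathcal U\subseteq\mathcal S_{\rm in}$ almost surely, and likewise $\mathcal V\subseteq\mathcal S_{\rm out}$. Hence
$$\Psi_*:=\|\Pi_{\mathcal U}\Pi_{\mathcal V}\|_{\rm F}^2\le\Psi.$$
Define
$$\beta=\sum_k\omega_k\min\{1,\lambda/\sigma_k^2\}^q,\qquad D=\sum_k\frac{\omega_k}{\sigma_k^2+\lambda}.$$

**Proposition 7.** *If $\Psi<\infty$, then $\mathbb E[(\Psi-\Psi_*)\mathbf 1_{\mathcal E}]\lesssim\beta+D/n$.*

*Proof.* For a fixed $h$, put $e_t(h)=\mathbb E[\operatorname{dist}(h,\mathcal U_t)^2\mathbf 1_{\mathcal E_t}]$. Since $\|W_th\|_t\le\|h\|$, Proposition 6(ii) gives
$$\|(I-\Pi_{\mathcal U_t})W_t\|\lesssim\sqrt\lambda\quad\text{on }\mathcal E_t.\tag{3}$$
In particular $e_1(W_1h)\lesssim\lambda\|h\|^2$. We claim that
$$e_{t+1}(W_{t+1}h)\lesssim\lambda\,e_t(h)+\|h\|^2/N.\tag{4}$$

Condition on $\mathcal F_t$ and work on $\mathcal E_t$. Write $u=\Pi_{\mathcal U_t}h=\Phi_tz$, where $\|z\|^2\lesssim\|h\|^2/\lambda$. The function $\Phi_{t+1}M_tz$ lies in $\mathcal U_{t+1}$. It is the average of the i.i.d. functions $f_{t+1}(\cdot,\xi_i)(M_tz)_i$, $i\in J_{t+1}$.

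Given $\xi_i$, the variable $(M_tz)_i$ has mean $u(\xi_i)$ and variance at most $\|z\|^2/c$. The average therefore has mean $W_{t+1}u$, and its mean squared deviation is at most
$$\frac{\|u\|^2+\|z\|^2/c}N\lesssim\frac{\|h\|^2}N.$$
Also $h-u\perp\mathcal U_t$, so the adjoint of (3) gives
$$\|W_{t+1}(h-u)\|\lesssim\sqrt\lambda\,\operatorname{dist}(h,\mathcal U_t).$$
This proves (4).

Suppose $h=\sum_k\eta_ku_k$ involves only indices with $\sigma_k^2\ge\lambda$. Then there are $h_0,\dots,h_q=h$ with $h_t=W_th_{t-1}$ and $\|h_t\|^2=\sum_k\eta_k^2\sigma_k^{-2(q-t)}$. Iterating (4),
$$e_q(h)\lesssim\lambda^q\|h_0\|^2+\frac1N\sum_{t=1}^{q-1}\lambda^{q-1-t}\|h_t\|^2\lesssim\sum_k\eta_k^2\Big\{\Big(\frac\lambda{\sigma_k^2}\Big)^q+\frac1{n\sigma_k^2}\Big\}.$$
For a general $h\in\mathcal S_{\rm in}$, bound the distance of the remaining component by its norm. This yields
$$e_q(h)\lesssim\sum_k\langle h,u_k\rangle^2\Big\{\min\{1,\lambda/\sigma_k^2\}^q+\frac1{n(\sigma_k^2+\lambda)}\Big\}.\tag{5}$$

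Finally,
$$\Psi-\Psi_*=\|(P-\Pi_{\mathcal U})Q\|_{\rm F}^2+\|\Pi_{\mathcal U}(Q-\Pi_{\mathcal V})\|_{\rm F}^2\le\sum_l\operatorname{dist}(Pv_l,\mathcal U)^2+\sum_k\operatorname{dist}(Qu_k,\mathcal V)^2.$$
Apply (5) and its primed version, using $\sum_l\langle Pv_l,u_k\rangle^2=\|Qu_k\|^2$. □

### A.4 Expansion of the estimate

In this subsection we condition on the positions and edges within all the $J$ and $J'$ blocks. We work on the event $\mathcal E_*\supseteq\mathcal E$ that Proposition 5 holds for these blocks. Primes denote quantities built from in-edges. If $\mathcal U$ or $\mathcal V$ is zero then $\hat\Psi_0=\Psi_*=0$, so assume otherwise.

Let $s(\xi)=N^{-1}\sum_{j\in J_q}f(\xi,\xi_j)Z_j$ and $S=\mathbb E\,ss^\top$. Bessel's inequality gives $|s|\le1$, and Proposition 6(i) gives $S\succeq I/L$.

Replacing $Z_j$ by $S^{-1/2}Z_j$, and likewise for $Z_j'$, does not change $\hat\Psi_0$. From now on $s,\hat s_i,\hat S,\hat C_k$ denote these whitened quantities, while $S$ keeps its original meaning. The coordinates of $s$ and $s'$ are then orthonormal bases of $\mathcal U$ and $\mathcal V$. Put
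$$w_j=c^{-1}S^{-1/2}Z_j,\qquad\Gamma=\rho\sum_jw_jw_j^\top=S^{-1}/c,\qquad C=\mathbb E\,ss'^\top.$$
Then $\|C\|\le1$, $\|C\|_{\rm F}^2=\Psi_*$, and
$$|S^{1/2}s|\le1,\qquad|s|^2\le L,\qquad\Gamma\preceq I,\qquad\operatorname{tr}\Gamma\le\dim\mathcal U\le L.\tag{6}$$
Given $\xi_i$, the vectors $\hat s_i$ and $\hat s_i'$ are independent, because they use different dyads. Their means are $s(\xi_i)$ and $s'(\xi_i)$, and their covariances are at most $\Gamma$ and $\Gamma'$.

Let $D_*=\|S^{-1/2}C\|_{\rm F}^2+\|CS'^{-1/2}\|_{\rm F}^2$. We have
$$D_*\le2L\Psi_*\qquad\text{and}\qquad D_*\lesssim D.\tag{7}$$
For the second bound, the $l$th column of $S^{-1/2}C$ has the same norm as the $z$ that represents $\Pi_{\mathcal U}Ps'_l$ in Proposition 6(iii). Moreover
$$\sum_l\|Ps_l'\|_q^2\le\sum_k\frac{\|Qu_k\|^2}{\sigma_k^2+\lambda},$$
and the other term of $D_*$ is symmetric.

The functions
$$a_*=|C^\top s|^2,\qquad b_*=|Cs'|^2,\qquad r_*=s^\top Cs'$$
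each have mean $\Psi_*$. The first bound in (6) gives $a_*,b_*\le D_*$ and $\mathbb E\,r_*^2\le D_*$. Consequently
$$\Lambda_*=\frac1N\Big\{\sum_{i\in I_3\cup I_4}r_*(\xi_i)-\sum_{i\in I_1}a_*(\xi_i)-\sum_{i\in I_2}b_*(\xi_i)\Big\}$$
has mean zero and satisfies
$$\mathbb E\Lambda_*^2\lesssim(1+\Psi_*)D_*/N.\tag{8}$$

**Proposition 8.** *With the conditioning above,*
$$\mathbb E\big[|\hat\Psi_0-\Psi_*-\Lambda_*|\,\mathbf 1_{\mathcal E}\big]\lesssim\sqrt{\frac{D_*}{Nc}}+\frac{(1+\Psi_*)L}N+\frac{L^{3/2}}N.$$
*For a complete model, the last term may be replaced by $L\sqrt\Psi/N$.*

*Proof.* **Step 1: invertibility.** Let $v$ be a unit vector, $z=ZS^{-1/2}v$ and $M=c^{-1}A[I_1,J_q]$. Then $\|\Phi_qz\|=1$ and $\|z\|^2\le L$. On $\mathcal E$, Proposition 5(i) and (ii) give
$$v^\top\hat Sv\ge\|Mz\|^2-4\mu\|z\|^2\ge0.485^2-0.0004>1/5.$$
It therefore suffices to work on the event $\mathcal G=\{\hat S\succeq I/5,\ \hat S'\succeq I/5\}$, which does not involve $I_3$ or $I_4$.

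**Step 2: the Gram matrix.** We have $\hat S=N^{-1}\sum_{i\in I_1}\Xi_i$, where
$$\Xi_i=\sum_{j\ne k}A_{ij}A_{ik}w_jw_k^\top.$$
Drop the index $i$ and write $p_j=\rho f(\xi,\xi_j)$. Then
$$\mathbb E[\Xi\mid\xi]=ss^\top-\sum_jp_j^2w_jw_j^\top,\qquad0\preceq\sum_jp_j^2w_jw_j^\top\preceq\frac{S^{-1}}N\preceq\frac LN I.\tag{9}$$

Colour the nodes of $J_q$ by fair coins. Let $\hat s^\pm$ be the two parts of the sum defining $\hat s$, with conditional means $s^\pm$. Then $\Xi$ is the average over colourings of $4\hat s^+(\hat s^-)^\top$. For a unit vector $v$, Jensen's inequality gives
$$\mathbb E|\Xi v|^2\le16\,\mathbb E\big[|\hat s^+|^2(v^\top\hat s^-)^2\big].$$
Given $\xi$ and the colours, the two factors are independent. Bessel's inequality also gives $|s^+|^2\le L$, so the first factor has conditional mean at most $2L$. The second has overall mean at most
$$\tfrac14\mathbb E(v^\top s)^2+\tfrac14\mathbb E\sum_jp_j^2(v^\top w_j)^2+v^\top\Gamma v\le\tfrac32.$$
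So $\mathbb E\,\Xi^2\preceq48L\,I$. With (9), the matrix $\Delta=\hat S-I$ satisfies
$$\mathbb E\Delta^2\preceq(49L/N)\,I.\tag{10}$$

**Step 3: the linear terms.** Let $G=CC^\top$, $G'=C^\top C$ and $G_{jk}=w_j^\top Gw_k$. By (9), the conditional mean of $\operatorname{tr}(G\Xi)$ differs from $a_*(\xi)$ by at most $D_*/N$. Expanding in the independent variables $A_{ij}-p_j$, its conditional variance is at most
$$4\rho\sum_j(w_j^\top Gs-p_jG_{jj})^2+2\rho^2\sum_{j,k}G_{jk}^2\le8\,s^\top G\Gamma Gs+10\operatorname{tr}(G\Gamma G\Gamma).$$
Since $G,\Gamma\preceq I$, the right side has mean at most $18\operatorname{tr}(G\Gamma)\le18D_*/c$.

For any fixed matrix $H$, conditional independence gives
$$\mathbb E(\hat s^\top H\hat s'-s^\top Hs')^2\le\operatorname{tr}(H^\top\Gamma H)+\operatorname{tr}(H\Gamma'H^\top)+\operatorname{tr}(H^\top\Gamma H\Gamma').\tag{11}$$
For $H=C$ this is at most $2D_*/c$. Writing $E_k=\hat C_k-C$, we conclude that
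$$\mathbb E\big|\langle E_3+E_4,C\rangle-\operatorname{tr}(G\Delta)-\operatorname{tr}(G'\Delta')-\Lambda_*\big|\lesssim\sqrt{\frac{D_*}{Nc}}+\frac{D_*}N.\tag{12}$$
For general $H$, (11) and the bound $\mathbb E(s^\top Hs')^2\le L\|H\|_{\rm F}^2$ give
$$\mathbb E\langle E_k,H\rangle^2\le4L\|H\|_{\rm F}^2/N.\tag{13}$$

**Step 4: inverting the Gram matrices.** Put $X=\hat S^{-1}-I$ and $\tilde C=\hat S^{-1}C\hat S'^{-1}$. Then
$$\hat\Psi_0=\langle C,\tilde C\rangle+\langle E_3+E_4,\tilde C\rangle+\langle E_4,\hat S^{-1}E_3\hat S'^{-1}\rangle.\tag{14}$$
On $\mathcal G$ we have $X^2\preceq25\Delta^2$ and $0\preceq X+\Delta=\Delta\hat S^{-1}\Delta\preceq5\Delta^2$. The first term of (14) is
$$\Psi_*+\operatorname{tr}(GX)+\operatorname{tr}(G'X')+\langle XC,CX'\rangle.$$
By (10), it equals $\Psi_*-\operatorname{tr}(G\Delta)-\operatorname{tr}(G'\Delta')$ up to an error whose mean absolute value on $\mathcal G$ is $\lesssim\Psi_*L/N$.

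Similarly, $\tilde C-C=XC\hat S'^{-1}+CX'$ gives
$$\mathbb E\big[\|\tilde C-C\|_{\rm F}^2\mathbf 1_{\mathcal G}\big]\lesssim\Psi_*L/N.$$
Since $E_3,E_4$ are independent of $\hat S,\hat S'$, (13) lets us replace $\tilde C$ by $C$ in the second term of (14), at a cost $\lesssim\sqrt{\Psi_*}\,L/N$.

**Step 5: the bilinear term.** Condition also on $\hat S,\hat S'$. The last term of (14) is a two-sample average, centred in each argument. Its second moment is therefore at most
$$N^{-2}\,\mathbb E\big[(\hat s_i^\top\hat S^{-1}\hat s_\ell)^2(\hat s_i'^\top\hat S'^{-1}\hat s'_\ell)^2\big]=N^{-2}\,\mathbb E\big[\kappa(x_i,x_\ell)\,\kappa'(y_i,y_\ell)\big],$$
where $i\in I_3$, $\ell\in I_4$, and
$$\kappa(x,\tilde x)=\operatorname{tr}\big(\hat S^{-1}\Sigma(x)\hat S^{-1}\Sigma(\tilde x)\big),\qquad\Sigma(x)=\mathbb E[\hat s\hat s^\top\mid x].$$
By (6), $\operatorname{tr}\Sigma(x)\le2L$ and $\mathbb E\Sigma\preceq2I$. So on $\mathcal G$,
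$$0\le\kappa\lesssim L^2,\qquad\sup_x\int\kappa(x,\cdot)\,dF_x\lesssim L,$$
and likewise for $\kappa'$. It follows that $\mathbb E[\kappa\kappa']\lesssim L^3$.

For a complete model with $\Psi<\infty$, let $\psi$ be the density from Appendix A.2. By the Schur test, the symmetric kernels $\kappa,\kappa'$ have operator norms $\lesssim L$. Hence
$$\mathbb E[\kappa\kappa']=\langle\psi,(\kappa\otimes\kappa')\psi\rangle\lesssim L^2\|\psi\|^2=L^2\Psi.$$
Combining these bounds with (7), (12) and (14) proves the proposition. □

### A.5 Proofs of the upper bounds

*Proof of Theorem 2.* By (7), (8) and Proposition 8, the conditional mean of $|\hat\Psi_0-\Psi_*|\mathbf 1_{\mathcal E}$ is
$$\lesssim(1+\Psi_*)\big(\sqrt{L/N}+L^{3/2}/N\big).$$
The last factor tends to zero and does not depend on the model. Since $\Psi_*\le\Psi$, a union bound over the $B$ shifts gives (ii).

For a fixed model and $h\in L^2(F)$, Proposition 6(ii) gives, on $\mathcal E_*$,
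$$\|\Pi_{\mathcal U}h-Ph\|^2\lesssim\sum_k\langle h,u_k\rangle^2\frac\lambda{\sigma_k^2+\lambda}\to0,\tag{15}$$
and likewise $\Pi_{\mathcal V}h\to Qh$. Applying Fatou's lemma to $\Psi_*=\sum_{k,l}\langle\Pi_{\mathcal U}u_k,\Pi_{\mathcal V}v_l\rangle^2$ shows that $\Psi_*\to\Psi$ along every sequence of outcomes in $\mathcal E_*$. This proves (i). □

*Proof of the upper bound in Theorem 3.* Constants may now depend on $R$. On $\mathcal M_\nu(\alpha,R)$ with $q\ge\alpha$,
$$\Psi\le R,\qquad\beta\le R\lambda^\alpha,\qquad D\le R\lambda^{-\max\{1-\alpha,0\}}.$$
Propositions 7 and 8, with (7) and (8), give
$$\mathbb E\big[|\hat\Psi_0-\Psi|\mathbf 1_{\mathcal E}\big]\lesssim\lambda^\alpha+\sqrt{D/n}+\lambda^{-\nu}/n.$$
If $\alpha\ge1$, the middle term is $\lesssim n^{-1/2}$. If $\alpha<1$, it is $\lesssim\sqrt{\lambda^\alpha/(n\lambda)}\le\lambda^\alpha+\lambda^{-\nu}/n$. The choice (1) is admissible for large $n$. Substituting it, averaging over shifts and using $\mathbb P(\mathcal E^c)\le1/n$ gives the bound. □

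*Proof of Theorem 4(i).* Here $D\le R$, $\lambda^\alpha=O(n^{-1/2})$ and $\lambda^{-\nu}/n=o(n^{-1/2})$. Since $q>\alpha$, dominated convergence gives $\beta=o(\lambda^\alpha)$. Propositions 7 and 8 therefore yield
$$\hat\Psi_0-\Psi=\Lambda_*+o_{\mathbb P}(n^{-1/2}).$$
We show that $(a_*,b_*,r_*)\to(a,b,r)$ in $L^2(F)$ along every sequence of outcomes in $\mathcal E_*$.

By Parseval's identity, $a_*=\sum_l(\Pi_{\mathcal U}\Pi_{\mathcal V}v_l)^2$. Cauchy–Schwarz then gives
$$\|a_*-a\|_{L^1}\le2\sqrt\Psi\,\|PQ-\Pi_{\mathcal U}\Pi_{\mathcal V}\|_{\rm F}=2\sqrt{\Psi(\Psi-\Psi_*)}\to0.$$
Since $0\le a_*\le D_*\lesssim R$, the limit $a$ is bounded and the convergence holds in $L^2$. The same argument applies to $b_*$.

Again by Parseval, $r_*=\sum_l(\Pi_{\mathcal U}v_l)(\Pi_{\mathcal V}v_l)$. Apply the primed version of Proposition 6(iii) to $h=\sum_l\eta_l\sigma_lv_l$, and take the supremum over $\sum_l\eta_l^2\le1$. This gives the pointwise bound
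$$\sum_l\sigma_l^2(\Pi_{\mathcal V}v_l)^2\lesssim1.$$
Bessel's inequality gives $\sum_l\sigma_l^2v_l^2\le1$ almost everywhere. By Cauchy–Schwarz, the tails $l>m$ of the series for both $r_*$ and $r$ have squared $L^2$ norm $\lesssim\sum_{l>m}\omega_l\sigma_l^{-2}$. This tends to zero as $m\to\infty$, uniformly in $n$. For each fixed $l$, both factors converge in $L^2$ by (15), and $\Pi_{\mathcal V}v_l$ is uniformly bounded. Their product thus converges in $L^2$, and so $r_*\to r$.

The limits $a,b,r$ all have mean $\Psi$. By Chebyshev's inequality, substituting them into $\Lambda_*$ changes it by $o_{\mathbb P}(n^{-1/2})$. Over the $B$ shifts, each block takes each of the roles $I_1,\dots,I_4$ exactly once. Therefore
$$\hat\Psi-\Psi=\frac1{BN}\sum_ig(\xi_i)+o_{\mathbb P}(n^{-1/2}),$$
where the sum is over the $BN=n-O(1)$ nodes used. The central limit theorem completes the proof. □

### A.6 Proofs of the lower bounds

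Edges are conditionally independent in this subsection. We use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and Le Cam's bound. The latter says that if two models, or mixtures of models with a common value of $\Psi$, have values $\Delta$ apart and laws within total variation $1/2$, then every estimator errs by at least $\Delta/2$ with average probability at least $1/4$.

**A product family.** Let $x=(x^j)$ and $y=(y^j)$ be finite or infinite sequences of uniform signs. The pairs $(x^j,y^j)$ are independent, with $\mathbb E\,x^jy^j=p_j\in[0,1]$. For $\delta_j>0$ with $\sum_j\delta_j\le1/2$, let
$$f(x,\tilde y)=\frac12\prod_j(1+\delta_jx^j\tilde y^j)<0.825.$$
The singular functions are $\prod_{j\in T}x^j$ and $\prod_{j\in T}y^j$ for finite sets $T$, with singular value $\frac12\prod_{j\in T}\delta_j$. So the model is complete, and
$$\Psi=\prod_j(1+p_j^2),\qquad\sum_k\omega_k\sigma_k^{-2\alpha}=2\cdot4^\alpha\prod_j(1+p_j^2\delta_j^{-2\alpha}).$$
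It lies in $\mathcal M_1(\alpha,R)\subseteq\mathcal M_{3/2}(\alpha,R)$ whenever $\sum_jp_j^2\delta_j^{-2\alpha}\le1/2$.

**Proposition 9.** *If $n\rho\delta_j^2\le1/100$, then changing $p_j$ alone changes the law of $A$ by at most $1/4$ in total variation.*

*Proof.* Condition on all latent coordinates except the $j$th. Compare the law of $A$ with the reference law obtained by deleting the $j$th factor of $f$. The reference law does not depend on $p_j$, and its edge probabilities satisfy $\pi_{il}\le0.825\rho$.

Take two independent copies of the $j$th coordinates. Let $\zeta_i$ be the product of the two copies of $x_i^j$, and $\zeta'_i$ the product of the two copies of $y_i^j$. Integrating the squared likelihood ratio edge by edge gives
$$1+\chi^2=\mathbb E\prod_{i\ne l}\Big(1+\frac{\pi_{il}\delta_j^2}{1-\pi_{il}}\,\zeta_i\zeta_l'\Big).$$
The coefficients are at most $\gamma=5\rho\delta_j^2$. Every monomial in $\zeta,\zeta'$ has nonnegative mean, since $\mathbb E\zeta_i\zeta_i'=p_j^2$. Termwise comparison and then Cauchy–Schwarz give
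$$1+\chi^2\le\mathbb E\exp\Big(\gamma\sum_i\zeta_i\sum_l\zeta_l'\Big)\le\mathbb E\exp\Big(\gamma\Big(\sum_i\zeta_i\Big)^2\Big)\le(1-2n\gamma)^{-1/2}<1.06.$$
So both laws are within $1/8$ of the reference law. □

*Proof of the lower bound in Theorem 3.* It suffices to obtain each term separately.

**The term $(n\rho)^{-\alpha}$.** Use the product family with one factor and $\delta^2=1/(100n\rho)$. Compare $p^2=0$ with $p^2=\delta^{2\alpha}/2$, and apply Proposition 9.

**The term $n^{-1/2}$.** Use one factor with $\delta=1/2$. Compare $p=2^{-\alpha-1}$ with $p=2^{-\alpha-1}+1/(10\sqrt n)$. Both models lie in the class for large $n$, and their values of $\Psi$ differ by order $n^{-1/2}$. The laws of the latent positions have $\chi^2\le e^{1/75}-1$. The kernel is the same in both models, so this also bounds the divergence for $A$.

**The term $n^{-\alpha/(\alpha+\nu)}$.** Let $m$ be the largest power of two with $m^{\alpha+\nu}\le4^{-\alpha}n$, and let $H$ be an $m\times m$ Hadamard matrix. Let $\mathcal K$ be the diagonal of $\{1,\dots,m\}^2$ if $\nu=3/2$, and the whole square if $\nu=1$.

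Take $x=(k,\epsilon)$ and $y=(l,\eta)$, with $(k,l)$ uniform on $\mathcal K$. Given $(k,l)$, the signs $(\epsilon,\eta)$ have probability $\frac14(1+\gamma\theta_{kl}\epsilon\eta)$, where $\theta\in\{\pm1\}^{\mathcal K}$. Define
$$f\big((k,\epsilon),(l,\eta)\big)=\tfrac12+\tfrac14\epsilon\eta H_{kl}+\tfrac14\mathbf 1\{\nu=1\}\mathbf 1\{k=l\}.$$

The constants have singular value at least $1/2$. The functions that are odd in the sign form singular subspaces of dimension $m$, with singular value $1/(4\sqrt m)$. When $\nu=1$, the centred functions of $k$ and of $l$ have singular value $1/(4m)$. They make the model complete and have weight $\omega=0$.

The normalised odd functions supported on $k$ and on $l$ have inner product $m\gamma\theta_{kl}/|\mathcal K|$ for $(k,l)\in\mathcal K$, and zero otherwise. Choosing $\gamma^2=|\mathcal K|^{1/2}/(10n)$ therefore gives, for every $\theta$,
$$\Psi-1=\frac{m^2\gamma^2}{|\mathcal K|}=\frac{m^\nu}{10n}\asymp n^{-\alpha/(\alpha+\nu)},$$
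and
$$\sum\omega_k\sigma_k^{-2\alpha}\le2\cdot4^\alpha+\frac{(16m)^\alpha m^\nu}{5n}\le R.$$

Compare the uniform mixture over $\theta$ with the model $\gamma=0$, which lies in the class and has $\Psi=1$. The kernel is common to all these models. Even with the latent positions revealed,
$$1+\chi^2=\mathbb E_{\theta,\tilde\theta}\Big(1+\frac{\gamma^2\langle\theta,\tilde\theta\rangle}{|\mathcal K|}\Big)^n\le\exp\Big(\frac{n^2\gamma^4}{2|\mathcal K|}\Big)=e^{1/200}.$$
Le Cam's bound completes the proof. □

*Proof of Theorem 4(ii).* By **A1** and the hypothesis, we can choose $n_1<n_2<\cdots$ so that $\delta_j=(100n_j\rho_{n_j})^{-1/2}$ and $\Delta_j=2^{-j-1}\delta_j^{2\alpha}$ satisfy
$$\delta_j\le2^{-j-1},\qquad n_j^{1/2}\Delta_j\to\infty.$$
For $\theta\in\{0,1\}^{\mathbb N}$, take the infinite product model with $p_j^2=\theta_j\Delta_j$. It lies in $\mathcal M_1(\alpha,R)$ and does not depend on $n$.

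Flipping $\theta_j$ changes $\Psi$ by at least $\Delta_j$. By Proposition 9, it changes the law of the network on $n_j$ nodes by at most $1/4$. If the $\theta_j$ are independent fair bits, Le Cam's bound gives, for every $j$,
$$\mathbb E_\theta\,\mathbb P_\theta\big(|\tilde\Psi_{n_j}-\Psi|\ge\Delta_j/2\big)\ge1/4.$$
By the reverse Fatou lemma, there is a single $\theta$ for which these probabilities have upper limit at least $1/4$. Since $n_j^{1/2}\Delta_j\to\infty$, the sequence $n^{1/2}(\tilde\Psi_n-\Psi)$ is not bounded in probability under that model. □
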